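# Nash Social Welfare under Prefix-wise EF1 with Identical Additive Valuations: Exact Greedy Guarantees and Inapproximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study indivisible goods that arrive in a given order and must be assigned to $n$ agents with identical additive valuations so that envy-freeness up to one good (EF1) holds after every assignment. Yang et al. recently trained a policy to outperform the least-valued-bundle rule under this constraint. We ask how much Nash social welfare (NSW) any such policy can gain over the rule on the same sequence. We prove that the rule always obtains a fraction
$$\alpha_n=\min_{1\le k\le n}(2-k/n)^{-k/n}>0.8151$$
of the best prefix-wise EF1 welfare in hindsight, and that this fraction is exact for every $n$. The previously available guarantee was $e^{-1/e}\approx0.6922$.

We further show that the rule leaves almost no room for worst-case improvement. For every even $n$, no randomized online policy guarantees more than $\sqrt{2/3}\approx0.8165$, and neither does any polynomial-time offline algorithm unless $\mathsf P=\mathsf{NP}$. The bounds coincide for $n\in\{2,4,6,8,10\}$. In contrast, the problem has a PTAS when EF1 is required only at the end. For egalitarian welfare, the largest factor by which a prefix-wise EF1 allocation can beat the rule is $(1+o(1))\ln n/\ln\ln n$.

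## 1 Introduction

Many allocation decisions are made one good at a time and cannot be revised. In such settings, agents care about the intermediate allocations as well as the final one. A natural requirement is that *envy-freeness up to one good* (EF1) hold after every assignment. This is known as *prefix-wise* or *temporal* EF1 [7, 11, 15].

When agents have identical additive valuations, the requirement is easy to meet: the *least-valued-bundle rule* gives each good to a currently poorest agent. Other assignments are often permitted too, and the choice among them affects the *Nash social welfare* (NSW), the geometric mean of the agents' utilities. Yang et al. [15] exploit this freedom. Their PriorityNet policy masks the assignments that would violate EF1 and is rewarded for the NSW it gains over the rule on the same sequence. It wins more often than it loses, but its average gain is small.

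Our goal is to determine how large this gain can be, and whether an algorithm can be relied on to find it. Consider two agents and goods of values $2,1,1,H$, where $H$ is large. The rule produces utilities $(2,H+2)$. Giving the second unit good to the richer agent also preserves EF1, and leads to $(3,H+1)$. The rule therefore obtains only about $\sqrt{2/3}$ of the attainable NSW. We show that this example is essentially the worst one for any number of agents, and that avoiding the loss is NP-hard.

### 1.1 Our Contributions

Throughout, the benchmark is the best prefix-wise EF1 allocation of the given sequence. Define
$$\alpha_n=\min_{k\in\{1,\dots,n\}}\Big(2-\frac kn\Big)^{-k/n},\qquad \beta_n=\Big(\frac23\Big)^{\lfloor n/2\rfloor/n}.$$
Then $\alpha_n\ge\min_{x\in[0,1]}(2-x)^{-x}=0.81515\ldots$, and $\alpha_n$ tends to this value. For even $n$, and in the limit, $\beta_n=\sqrt{2/3}=0.81649\ldots$.

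*Offline Setting.* First, for every fixed $n\ge2$, it is NP-hard to achieve any constant ratio above $\beta_n$. Second, the worst-case ratio of the least-valued-bundle rule is exactly $\alpha_n$. Thus no EF1-masked policy beats the rule by a factor of $1.227$ on any sequence. Third, we observe that the hardness depends on the order: for descending values and fixed $n$, there is a PTAS.

*Online Setting.* The rule is online, so $\alpha_n$ is also a competitive ratio. We prove unconditionally that no randomized online policy exceeds $\beta_n$. We also determine, asymptotically, the ratio of the rule for egalitarian welfare. Table 1 summarizes the results.

| Setting or problem | Guarantee or complexity | Status/source |
|---|---|---|
| EF1 at the end only | PTAS | [5, 12] |
| Any prefix-wise EF1 allocation | ratio at least $e^{-1/e}$ | [2] |
| **Polynomial-time algorithms** | **at most $\beta_n$ unless $\mathsf P=\mathsf{NP}$** | **Theorem 2** |
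| **Least-valued-bundle rule** | **exactly $\alpha_n$** | **Theorem 3** |
| **Randomized online policies** | **at most $\beta_n$** | **Theorem 4** |
| **The rule, egalitarian welfare** | **$(1+o(1))\ln\ln n/\ln n$** | **Theorem 5** |

**Table 1.** Approximation ratios under identical additive valuations.

### 1.2 Related Work

*Identical additive valuations.* Nguyen and Rothe [12] gave a PTAS for NSW in this setting. Maximum-NSW allocations are EF1 [5], so a final-time EF1 constraint leaves the optimum unchanged. Barman, Krishnamurthy, and Vaish showed that every EF1 allocation is an $e^{-1/e}$-approximation [2], and that the rule loses a factor of at most $1.061$ on descending sequences [3]. Feng, Hu, and Li [8] gave a short proof of the former bound. Like [2, 8], we separate the large goods and treat the rest as divisible. Those analyses do not involve the arrival order.

*Temporal fair division.* He et al. [11] studied EF1 after every round. Elkind et al. [7] proved existence for a class containing identical valuations. For general valuations, they proved hardness of existence and of welfare maximization. Teh [13] proved that minimizing social cost under temporal EF1 is inapproximable for chores with at least three agents and non-identical costs. Our reduction borrows from [7] the idea of following a partition instance by goods that react to exact equality. Like [13], it adds a large constant to the values to control bundle sizes. Choi, Li, and Teh [6] gave a pseudo-polynomial algorithm for optimizing over temporal EF1 allocations with fixed $n$, so our hardness result necessarily uses large numbers.

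*Machine covering.* For egalitarian welfare, the rule can lose a factor of $n$ against the unrestricted optimum [14]. Albers, Gálvez, and Janke [1] analyzed it in random order. We use their observation about the average load of machines without large jobs. Boyar et al. [4] restrict the offline benchmark differently, by requiring it to match the online algorithm on every prefix.

*Positioning of this paper.* Yang et al. [15] showed by example that prefix-wise and final-time EF1 lead to different optimization problems, and approached the former experimentally. To our knowledge, neither a guarantee above $e^{-1/e}$ for arbitrary orders and all $n$ nor any inapproximability result was known for it.

## 2 Preliminaries and Problem Specification

There are $n\ge2$ agents with a common additive valuation $v$, and a sequence $\sigma=(g_1,\dots,g_m)$ of goods. Goods of value zero affect neither fairness nor welfare, so we assume all values are positive. We also assume $m\ge n$, since otherwise every allocation has zero welfare.

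For an allocation $A=(A_1,\dots,A_n)$, let $A^t$ be its restriction to the first $t$ goods, and let $\operatorname{NSW}(A)=(\prod_i v(A_i))^{1/n}$. The *load* of an agent is the value of her bundle. Her *residual* is her load minus the value of her most valuable good, or zero if her bundle is empty. The *level* is $\lambda_A(t)=\min_i v(A_i^t)$. It is nondecreasing in $t$.

**Definition 1 (Prefix-wise EF1).** The allocation $A^t$ is EF1 if every residual is at most $\lambda_A(t)$. The allocation $A$ is prefix-wise EF1 if $A^t$ is EF1 for every $t$. We write $\operatorname{OPT}(\sigma)$ for the largest NSW of a prefix-wise EF1 allocation of $\sigma$.

**Approximation question.** *What fraction of $\operatorname{OPT}(\sigma)$ does the least-valued-bundle rule guarantee, and can another online or polynomial-time algorithm guarantee more?*

All algorithms must output prefix-wise EF1 allocations. The rule may break ties arbitrarily. For $c\ge0$, let $v_c$ be the additive valuation with $v_c(g)=\min\{v(g),c\}$.

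**Lemma 1 (Basic properties).** *Suppose $A^{t-1}$ is EF1.*

*(a) Giving $g_t$ to a poorest agent preserves EF1* [7, 15].

*(b) If $A^t$ is EF1 and $g_t$ is at least as valuable as every good its recipient already holds, then the recipient was a poorest agent.*

*(c) For every agent $i$ and every $c\ge0$, we have $v_c(A_i^{t-1})\le\lambda_A(t-1)+c$.*

*Proof.* In (a), the recipient's new residual is at most the old level, and the other residuals are unchanged. In (b), her new residual equals her old load, which is therefore at most every other load. In (c), the most valuable good contributes at most $c$ and the others contribute at most the residual. ∎

By (b), the first $n$ goods go to distinct agents. Hence all final loads in a prefix-wise EF1 allocation are positive.

### 2.1 Known Baseline Guarantee

**Theorem 1 (Barman–Krishnamurthy–Vaish [2]).** *Under identical additive valuations, every EF1 allocation has at least $e^{-1/e}$ times the unrestricted maximum NSW.*

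No prefix-wise EF1 algorithm improves this constant against the unrestricted optimum. Let $nk$ unit goods be followed by $n-k$ goods of value $H\to\infty$. By Lemma 1(b), every good goes to a poorest agent. The ratio tends to $(k/n)^{k/n}$, which can be arbitrarily close to $e^{-1/e}$. This loss is caused entirely by the constraint. Comparing with $\operatorname{OPT}(\sigma)$ isolates the loss caused by the algorithm.

## 3 Theoretical Results: Inapproximability and Exact Guarantees

### 3.1 Hardness of Approximation

We first show that the EF1 constraint can turn an arbitrarily small imbalance into a constant-factor loss.

Consider an integer array with $R$ rows and $n$ entries in each row. A *dealing* distributes the entries of each row among the agents, one each. An agent's *score* is the sum of her entries. Let $U\ge1$ be an integer at least the sum, over all rows, of the largest absolute value in the row. For an integer $z\ge3$, set
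$$k=\lfloor n/2\rfloor,\qquad Y=(6R+9)U,\qquad L=zY,\qquad H=zL.$$
Build a sequence $\sigma$ from the following blocks, in order:

1. $n$ goods of value $8U$;
2. for each row, a round of $n$ goods, with value $6U+p$ for each entry $p$;
3. $k$ goods of value $L$, followed by $n-k$ goods of value $2L$;
4. $k$ goods of value $L$;
5. $k$ goods of value $H$.

Let $X=\big(H^k(3L)^k(2L)^{n-2k}\big)^{1/n}$.

**Lemma 2 (Amplifying a tie).** *The prefix-wise EF1 allocations of blocks 1 and 2 are exactly those giving each agent one good of block 1 and one good of each round. Each therefore induces a dealing. Moreover:*

*(i) if some dealing has all scores equal, then $\operatorname{OPT}(\sigma)\ge X$;*

*(ii) if a prefix-wise EF1 allocation $A$ of $\sigma$ induces pairwise distinct scores, then $\operatorname{NSW}(A)\le(1+3/z)\beta_nX$.*

*Proof.* Block 1 goes to distinct agents. During block 2, every agent's most valuable good is worth $8U$, so EF1 says that loads differ by at most $8U$. If each agent takes one good per round, loads always differ by at most $6U+2U$, and EF1 holds. Otherwise, consider the first time an agent takes a second good in a round. Some other agent has no good from that round, and their loads differ by at least $12U-3U>8U$. This proves the first claim.

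Label the agents so that their loads after block 2 satisfy $0<y_1\le\dots\le y_n\le Y$.

(i) Use the given dealing, so that all $y_i$ equal some $y$. Assign block 3 to agents $1,\dots,n$ in order, which is permitted by Lemma 1(a). The level is now $L+y$. Give block 4 to agents $k+1,\dots,2k$, one good each. Their residuals become $L+y$, so EF1 holds. Give block 5 to the poorest agents $1,\dots,k$. The resulting NSW is at least $X$.

(ii) Here $y_1<\dots<y_n$. By Lemma 1(b), block 3 goes to agents $1,\dots,n$ in order. Agent $i$ then has load $L+y_i$ if $i\le k$, and $2L+y_i$ otherwise.

Whenever a good of block 4 arrives, some agent $i\le k$ has received nothing from that block, and her load is at most $L+y_k$. An agent $j>k$ cannot take the good, because her residual would be at least $L+y_j>L+y_k$. An agent $j\le k$ cannot take a second good of the block, by Lemma 1(b). Hence every agent $i$ ends block 4 with load $2L+y_i$.

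By Lemma 1(b), block 5 goes to distinct agents. The Nash product is therefore at most
$$(H+2L+Y)^k(2L+Y)^{n-k}\le(1+3/z)^nH^k(2L)^{n-k}=\big((1+3/z)\beta_nX\big)^n.\qquad∎$$

**Theorem 2 (Inapproximability).** *Fix $n\ge2$ and $\varepsilon>0$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm always returns a prefix-wise EF1 allocation with NSW at least $(\beta_n+\varepsilon)\operatorname{OPT}(\sigma)$.*

*Proof.* We reduce from the NP-complete problem PARTITION [9]: given positive integers $w_1,\dots,w_r$, decide whether $\sum_i s_iw_i=0$ for some signs $s_i\in\{\pm1\}$.

We build an array with $r+1$ rows. Its entries are first described as integer vectors over basis vectors $e_{c,i}$ and $f_c$. Each *color* $c\in\{1,\dots,\lfloor n/2\rfloor\}$ contributes two entries to every row:

- in row $i\le r$, the entries $e_{c,i}+w_if_c$ and $e_{c,i}-w_if_c$;
- in row $r+1$, two copies of $-\sum_{i=1}^r e_{c,i}$.

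If $n$ is odd, an extra color $0$ contributes the single entry $e_{0,i}$ to row $i\le r$, and $-\sum_ie_{0,i}$ to row $r+1$.

Every coordinate of a score has absolute value at most $w=\sum_iw_i$. Replacing the basis vectors by distinct powers of $2w+1$ thus preserves both equality and distinctness of scores. It gives integers of polynomial length.

Suppose that suitable signs exist. Assign two agents to each nonzero color, and let them take the signs $s_i$ and $-s_i$, respectively. If $n$ is odd, give color $0$ to the remaining agent. All scores are then zero.

Conversely, suppose that two agents have equal scores in some dealing. If an agent's entries have colors $c_1,\dots,c_r,c$, then the $e$-part of her score is $\sum_i(e_{c_i,i}-e_{c,i})$. If this vector is zero, she has the same color in every row. If it is nonzero, its negative coordinates determine $c$, and then it determines every $c_i$. Two cases remain.

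- *The two agents have the same color as each other in every row.* These colors are nonzero, and the agents have opposite signs in each row $i\le r$. The sums of their $f$-coordinates are $\sum_is_iw_i$ and $-\sum_is_iw_i$. These sums are equal, so both vanish.
- *Each agent has a single color, and the two colors differ.* One agent has a color $c\ne0$. Her $f_c$-coordinate is $\sum_is_iw_i$ and the other agent's is zero, so again $\sum_is_iw_i=0$.

Thus, in a no-instance, every dealing has pairwise distinct scores.

Apply Lemma 2 with $3/z<\varepsilon$. An algorithm with the stated ratio returns NSW above $(1+3/z)\beta_nX$ exactly on the yes-instances. This can be tested by comparing $n$th powers, which are rational. ∎

### 3.2 The Exact Guarantee of the Least-Valued-Bundle Rule

**Theorem 3 (Exact ratio).** *For every sequence $\sigma$, the output $G$ of the least-valued-bundle rule satisfies $\operatorname{NSW}(G)\ge\alpha_n\operatorname{OPT}(\sigma)$. For every $n\ge2$, the constant $\alpha_n$ is best possible.*

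The rule loses welfare when very valuable goods land on bundles that already contain substantial value. A competing allocation would like to keep those bundles nearly empty. The main step of the proof bounds how far prefix-wise EF1 allows it to do so.

Fix a prefix-wise EF1 allocation $A$, and scale the values so that $\lambda_G(m)=1$. For a good $g=g_t$, let $h(g)=\lambda_G(t-1)\le1$. This is the load on which $G$ places $g$.

Call a good *heavy* if it is the last good of a bundle of $G$ whose final value exceeds $2$. Call all other goods *ordinary*. Heavy goods have value greater than $1$ and lie in distinct bundles of $G$.

In each bundle of $A$ that contains a heavy good, call the earliest heavy good the *leader*. For a leader $g$, let $b(g)$ be the total value of the ordinary goods in its final bundle of $A$. Define
$$T=\{g: g\text{ is a leader and }b(g)<h(g)\},\qquad D=\sum_{g\in T}\big(h(g)-b(g)\big).$$
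Thus $D$ measures how much value $A$ keeps away from heavy goods, compared with $G$.

**Lemma 3 (Prefix-wise EF1 bounds the displaced value).** *There is an integer $\ell$ with $0\le\ell\le|T|$ such that $D\le\ell(n-\ell)/n$.*

*Proof.* List the $K=|T|$ goods of $T$ in arrival order, and write $h_j,b_j$ for the parameters of the $j$th. Then $h_1\le\dots\le h_K\le1$. Put $S=\sum_jb_j$.

Fix $j$ and let $c=h_j$. Let $V$ be the total $v_c$-value of the goods that arrive strictly before the $j$th good of $T$. We count $V$ in both allocations at that moment.

In $G$, every load is at least $c$, so every bundle has $v_c$-value at least $c$. For $i<j$, the $i$th good of $T$ contributes $c$, and it was placed on goods of total value $h_i\le c$, which the truncation does not affect. These $j-1$ bundles are distinct. Hence
$$V\ge nc+\sum_{i<j}h_i.\tag{1}$$

In $A$, the recipient of the $i$th good of $T$, for $i\ge j$, so far holds only ordinary goods. Her load is at most $b_i$. In particular, the level is at most $b_j<1$, so by EF1 no bundle yet contains two heavy goods. For $i<j$, the bundle containing the $i$th good of $T$ therefore has $v_c$-value at most $b_i+c$. Each of the other $n-K$ bundles has $v_c$-value at most $b_j+c$, by Lemma 1(c). Hence
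$$V\le S+(j-1)c+(n-K)(b_j+c).\tag{2}$$

Combining (1) and (2) gives
$$\sum_{i=1}^K\min\{h_i,h_j\}=\sum_{i<j}h_i+(K-j+1)h_j\le S+(n-K)b_j.$$
Summing over $j$, we obtain $\sum_{i,j}\min\{h_i,h_j\}\le nS$.

Finally, let $\mu(x)=|\{j:h_j>x\}|$. Then $\sum_jh_j=\int_0^1\mu(x)\,dx$ and $\sum_{i,j}\min\{h_i,h_j\}=\int_0^1\mu(x)^2\,dx$. Therefore
$$D=\sum_jh_j-S\le\int_0^1\frac{\mu(x)\,(n-\mu(x))}{n}\,dx.$$
The claim follows because $\mu$ takes values in $\{0,\dots,K\}$. ∎

To convert this bound into welfare, define for $\theta\in[1,2]$
$$\varphi_\theta(y)=\frac y\theta-1-\ln\frac y\theta.$$
This function is nonnegative and convex, and it vanishes at $y=\theta$.

**Lemma 4 (From displaced value to welfare).** *For every $\theta\in[1,2]$,*
$$n\ln\frac{\operatorname{NSW}(A)}{\operatorname{NSW}(G)}\le\frac D\theta+\sum_{i:\,v(G_i)\le2}\varphi_\theta(v(G_i)).$$

*Proof.* Both allocations have the same total value. The left-hand side therefore equals
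$$\sum_i\varphi_\theta(v(G_i))-\sum_i\varphi_\theta(v(A_i)).\tag{3}$$
Let $\psi(y)=\varphi_\theta(\max\{y,\theta\})$. This function is convex, nondecreasing, and $(1/\theta)$-Lipschitz. Also $\psi\le\varphi_\theta$ and $\psi(1)=0$. By convexity, $\psi(y+s)-\psi(y)\ge\psi(1+s)$ whenever $y\ge1$ and $s\ge0$.

Consider a bundle $A_i$ whose heavy goods have values $s_1,\dots,s_r$ in arrival order, where $r\ge1$. Let $h_1,\dots,h_r\le1$ be their $h$-values, and let $b$ be the value of the ordinary goods in $A_i$. Since $b+s_1>1$,
$$\varphi_\theta(v(A_i))\ge\psi(b+s_1)+\sum_{l=2}^r\psi(1+s_l)\ge\sum_{l=1}^r\psi(h_l+s_l)-\frac{\max\{h_1-b,0\}}{\theta}.$$
Each $h_l+s_l$ is the final value of the bundle of $G$ containing that heavy good. It exceeds $2\ge\theta$, so $\psi$ and $\varphi_\theta$ agree there.

Sum over all such bundles, and use $\varphi_\theta\ge0$ for the other bundles of $A$. This gives
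$$\sum_i\varphi_\theta(v(A_i))\ge\sum_{i:\,v(G_i)>2}\varphi_\theta(v(G_i))-\frac D\theta.$$
Substituting into (3) proves the lemma. ∎

It remains to choose $\theta$. The following numerical inequality is proved in Appendix A.

**Lemma 5 (Choice of $\theta$).** *For every integer $1\le k\le n$ and all $y_1,\dots,y_k\in[1,2]$,*
$$\min_{\theta\in[1,2]}\Big[\frac{k(n-k)}{n\theta}+\sum_{i=1}^k\varphi_\theta(y_i)\Big]\le-n\ln\alpha_n.$$

*Proof of Theorem 3.* Take $\ell$ from Lemma 3 and put $k=n-\ell$, so that $D\le k(n-k)/n$. The number of bundles of $G$ with value at most $2$ is at least $1$ and at most $n-|T|\le k$. Their values lie in $[1,2]$. Pad this list with ones to length $k$, which can only increase the bound in Lemma 4. Lemma 5 now gives $\operatorname{NSW}(G)\ge\alpha_n\operatorname{NSW}(A)$.

For tightness, let $k$ attain the minimum defining $\alpha_n$, and note that $k<n$. Present $k$ goods of value $n$, then $n(n-k)$ unit goods, and then $n-k$ goods of value $H$. The rule brings every load to $n$ before the last block. It ends with $k$ loads equal to $n$ and $n-k$ loads equal to $H+n$.

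Alternatively, give the first $k$ goods to distinct agents, called holders. Distribute the unit goods in $n-k$ rounds, one good per agent in each round, serving the non-holders first. Each non-holder is a poorest agent when she is served. When a holder takes her $r$th unit good, her residual is $r$ and every load is at least $r$. Thus EF1 holds throughout. Finally, give the last block to the non-holders, who are poorest.

This allocation has $k$ loads equal to $2n-k$ and $n-k$ loads equal to $H+n-k$. As $H\to\infty$, the ratio of the two NSW values tends to $(2-k/n)^{-k/n}=\alpha_n$. ∎

### 3.3 Special Case: Descending Order

The offline experiments in [15] sort the goods by decreasing value. Theorem 2 does not extend to that regime, because Graham's idea of enumerating the assignments of the largest items [10] is compatible with prefix-wise EF1.

**Proposition 1.** *For fixed $n$ and nonincreasing values, maximizing NSW over prefix-wise EF1 allocations admits a PTAS.*

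*Proof.* Fix an integer $z\ge1$ and let $s=(z+1)n$. If $m\le s$, use exhaustive search. Otherwise, try every prefix-wise EF1 allocation of the first $s$ goods, complete each by the rule, and return the best.

Consider the trial that agrees with an optimal allocation. Let $y_i$ be its loads after $s$ goods, let $x_i$ be its final loads, and put $\lambda=\min_ix_i$ and $\delta=v(g_s)$. Some agent holds at least $z+1$ of the first $s$ goods, so EF1 gives $\lambda\ge z\delta$. The rule ensures $x_i\le\max\{y_i,\lambda+\delta\}$.

Choose $w$ so that $\sum_i\max\{y_i,w\}=\sum_ix_i$. Then $w\le\lambda+\delta$. By concavity of the logarithm, the vector $(\max\{y_i,w\})_i$ maximizes the product among real vectors that dominate $y$ and have this sum. Its $i$th coordinate is at most $(1+1/z)x_i$. Hence the trial is within a factor $1+1/z$ of optimal. ∎

### 3.4 Limits of Online Policies

The construction of Section 3.1 also applies to online policies with unlimited computation. We hide the correct dealing in the last row.

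**Theorem 4 (Online upper bound).** *Fix $n\ge2$ and $\varepsilon>0$. For every randomized online policy that maintains EF1, there is a fixed sequence $\sigma$ on which its expected NSW is at most $(\beta_n+\varepsilon)\operatorname{OPT}(\sigma)$. This holds even if the policy knows $m$.*

*Proof.* For $i=1,\dots,r$, let row $i$ have the entries $j(2n)^i$ for $j=0,\dots,n-1$, in this order. Draw independent uniform bijections $\pi_i:\{1,\dots,n\}\to\{0,\dots,n-1\}$. Let the $p$th entry of row $r+1$ be $-\sum_i\pi_i(p)(2n)^i$. Build $\sigma$ as in Section 3.1 with $U=(2n)^{r+1}$. Dealing according to the $\pi_i$ makes every score zero, so $\operatorname{OPT}(\sigma)\ge X$.

Condition on the policy's internal randomness. The length of $\sigma$ and the goods before the last round do not depend on the $\pi_i$. The agents' partial scores after $r$ rounds are therefore fixed. Suppose two agents with partial scores $a$ and $a'$ finish tied after taking entries $p\ne p'$ of the last row. Then
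$$\sum_{i=1}^r\big(\pi_i(p)-\pi_i(p')\big)(2n)^i=a-a'.$$
The coefficients lie between $-(n-1)$ and $n-1$, so at most one coefficient vector satisfies this equation. The coefficients are independent, nonzero, and symmetric about zero. Each takes any prescribed value with probability at most $1/2$.

A union bound over the two agents and the two entries shows that a tie is possible with probability at most $n^42^{-r}$. By Lemma 2(ii), the policy's output $A$ satisfies
$$\mathbb E\Big[\frac{\operatorname{NSW}(A)}{\operatorname{OPT}(\sigma)}\Big]\le(1+3/z)\beta_n+n^42^{-r}.$$
This is at most $\beta_n+\varepsilon$ for large $z$ and $r$. By averaging, the same bound holds for some fixed sequence in the support. ∎

**Corollary 1 (Optimality of the rule).** *For $n\in\{2,4,6,8,10\}$, the least-valued-bundle rule has ratio exactly $\sqrt{2/3}$. This is optimal among randomized online policies and, unless $\mathsf P=\mathsf{NP}$, among polynomial-time offline algorithms. For every other even $n$, its ratio is within $0.0014$ of optimal in both senses.*

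*Proof.* The function $x\ln(2-x)$ is concave on $[0,1]$ and increasing on $[0,1/2]$. It is smaller at $3/5$ than at $1/2$, because $1.4^6<1.5^5$. For even $n\le10$, every $k/n>1/2$ is at least $3/5$. Hence $k=n/2$ attains the minimum defining $\alpha_n$, and $\alpha_n=\beta_n$. For every even $n$, we have $0.8151<\alpha_n\le\beta_n<0.8165$. Now apply Theorems 2–4. ∎

*Remark.* Theorems 2 and 4 concern worst-case orders. They are consistent with the average improvements reported in [15]. Theorem 3 holds for every order, and so limits those improvements on each instance.

### 3.5 Egalitarian Welfare

If welfare is measured by the smallest load, the freedom left by prefix-wise EF1 is worth more than a constant factor. It is still worth far less than the factor $n$ available without the constraint.

**Theorem 5 (Egalitarian ratio).** *Let $\gamma_n$ be the supremum of $\lambda_A(m)/\lambda_G(m)$ over all sequences, prefix-wise EF1 allocations $A$, and outputs $G$ of the rule. Then $\gamma_n=(1+o(1))\ln n/\ln\ln n$.*

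*Proof.* *Upper bound.* Scale so that $\lambda_G(m)=1$. Call a good *large* if its value exceeds $1$, and *small* otherwise. Let $u(t)$ be $n$ minus the number of large goods among the first $t$.

The rule only assigns goods to agents of load at most $1$. Hence exactly $u(t)\ge1$ agents hold no large good in $G^t$, and each has load at most $2$. As in [1], consider the average load of these agents. A large good removes a poorest member of the group, so the average does not decrease. A small good $g_t$ raises it by $v(g_t)/u(t)$. Therefore
$$\sum_{t:\,g_t\text{ small}}\frac{v(g_t)}{u(t)}\le2.\tag{4}$$

Call an agent *light* at time $t$ if she holds no large good in $A^t$. At least $u(t)$ agents are light. Fix $\delta>0$ and let $r=\lfloor\lambda_A(m)/(1+\delta)\rfloor$. We may assume $r\ge1$. For $j=0,\dots,r$, let $t_j$ be the first time at which $\lambda_A(t)\ge j(1+\delta)$.

At time $t_j$, every light agent has load at most $j(1+\delta)+1$. This is clear for $j=0$. For $j\ge1$, the level rises at time $t_j$, so the recipient of $g_{t_j}$ was poorest. If she is light, her new load is at most $\lambda_A(t_j-1)+1$. The other light agents satisfy the same bound by EF1 at time $t_j-1$, and $\lambda_A(t_j-1)<j(1+\delta)$.

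Consequently, each agent who is light at time $t_{j+1}$ receives small goods of total value at least $\delta$ during $(t_j,t_{j+1}]$. Since $u$ is nonincreasing, (4) and the AM–GM inequality give
$$2\ge\delta\sum_{j=0}^{r-1}\frac{u(t_{j+1})}{u(t_j)}\ge\delta\,r\,n^{-1/r}.$$
Thus $(\delta r/2)^r\le n$, which implies $r\le(1+o(1))\ln n/\ln\ln n$ for fixed $\delta$. The upper bound follows because $\lambda_A(m)<(1+\delta)(r+1)$ and $\delta$ is arbitrary.

*Lower bound.* For $n\ge3$, let $b=\lceil\ln n\rceil$, $r=\lfloor\ln n/\ln b\rfloor$, $u_j=b^{r-j}$, and $H=r+2$. Begin with $n$ unit goods and then $n-u_0$ goods of value $H$, all assigned to poorest agents. In phase $j=1,\dots,r$, present $u_{j-1}$ goods of value $1/b$, followed by $u_{j-1}-u_j$ goods of value $H$.

Under the rule, after phase $j$ there are $u_j$ agents without an $H$-good, each with load $1+j/b$.

Another allocation keeps $u_j$ such agents at load $1+j$. In phase $j$, it chooses $u_j$ of the $u_{j-1}$ remaining agents and gives each $b$ goods of value $1/b$. Each chosen agent owns a unit good, so her residual stays at most the level $j$. The $H$-goods then go to the remaining unchosen agents, who are poorest. This allocation is prefix-wise EF1. Hence
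$$\gamma_n\ge\frac{1+r}{1+r/b}=(1-o(1))\frac{\ln n}{\ln\ln n}.\qquad∎$$

## 4 Conclusion

We compared the least-valued-bundle rule with the best prefix-wise EF1 allocation of the same sequence. Its worst-case NSW ratio is exactly $\alpha_n$. Randomized online policies cannot guarantee more than $\beta_n$, and polynomial-time algorithms cannot either unless $\mathsf P=\mathsf{NP}$. The rule is therefore optimal for even $n\le10$, and within $0.0014$ of optimal for every even $n$ and in the limit.

The optimal ratio for the other values of $n$ remains open. For three agents, we know only that it lies between $\alpha_3\approx0.8255$ and $\beta_3\approx0.8736$. Two further questions are whether a polynomial-time algorithm attains $\sqrt{2/3}$ for every $n$, and whether Proposition 1 extends to the case where $n$ is part of the input.

## Appendix

### A Proof of Lemma 5

Put $d=k(n-k)/n$. For integers $0\le q\le k\le n$ with $k\ge1$, define
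$$W(k,q)=2^{-q}\Big(2-\frac kn+\frac qk\Big)^k.$$
By definition, $\alpha_n^{-n}=\max_kW(k,0)$.

*Reduction to endpoints.* The expression $d/\theta+\sum_i\varphi_\theta(y_i)$ is jointly convex in $(\ln\theta,\ln y_1,\dots,\ln y_k)$. Its minimum over $\ln\theta\in[0,\ln2]$ is therefore convex in $(\ln y_1,\dots,\ln y_k)$, and is largest at a vertex of $[0,\ln2]^k$. We may thus assume that $q$ of the $y_i$ equal $2$ and the others equal $1$. The expression becomes
$$\frac{d+k+q}{\theta}-k+k\ln\theta-q\ln2.\tag{5}$$

Let $\theta_0=(d+k+q)/k=2-k/n+q/k\ge1$. If $\theta_0>2$, then $k-q<d$, and at $\theta=2$ the value of (5) is
$$\frac d2+(k-q)\Big(\ln2-\frac12\Big)\le d\ln2\le k\ln\Big(2-\frac kn\Big)\le-n\ln\alpha_n.$$
The second inequality uses $x\ln2\le\ln(1+x)$ for $x=1-k/n\in[0,1]$.

If $\theta_0\le2$, then at $\theta=\theta_0$ the value of (5) is $\ln W(k,q)$. It therefore suffices to prove $W(k,q)\le\alpha_n^{-n}$ for all admissible $k$ and $q$.

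*Induction on $q$.* The case $q=0$ holds by definition. Let $q\ge1$. If $W(k,q)\le W(k,q-1)$, we are done. Otherwise, put $\eta=\theta_0-1/k\ge1$. Then $(1+1/(k\eta))^k>2$, that is,
$$\eta<\frac1{k(2^{1/k}-1)}.\tag{6}$$
In particular, $k\ge2$. We show that $W(k,q)\le W(k-1,q-1)$.

Let $\eta'=2-(k-1)/n+(q-1)/(k-1)$. We have $\eta'\ge\eta+1/n$ and $2-\eta\le k/n$. Hence $\eta'\ge\eta$ and $\theta_0-\eta'\le(\eta-1)/k$. Using $\ln(1+x)\le x$, we obtain
$$\begin{aligned}
\ln\frac{2W(k,q)}{W(k-1,q-1)}&=\ln\theta_0+(k-1)\ln\frac{\theta_0}{\eta'}\\
&\le\ln\eta+\frac1{k\eta}+\frac{(k-1)(\eta-1)}{k\eta}\\
&=\ln\eta+1-\frac1k-\frac{1-2/k}{\eta}.
\end{aligned}$$
Denote the last expression by $Q$. It remains to show that $Q<\ln2=0.6931\ldots$.

For $k=2$, inequality (6) gives $\eta<(1+\sqrt2)/2$, so $Q=\ln\eta+1/2<0.689$.

For $k\ge3$, apply $e^x-1\ge xe^{x/2}$ with $x=(\ln2)/k$. Then (6) gives $1/\eta>2^{1/(2k)}\ln2$. Thus $\ln\eta<-\ln\ln2-(\ln2)/(2k)$ and $1/\eta>\ln2$, and so
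$$Q<(1-\ln2-\ln\ln2)+\frac{\frac32\ln2-1}{k}<0.674+\frac{0.04}{3}<0.688.$$

In both cases $W(k,q)<W(k-1,q-1)$, which completes the induction. ∎
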